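\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{H\arabic{hypothesis}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\CC}{\mathcal C}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Sharp Smoothing Schedules for Primal and Dual Convergence\\ of Inertial Dynamics in Convex Supremum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the inertial system with damping $\alpha/t$ driven by a dual-penalty smoothing, with parameter $\mu(t)$, of a convex supremum function on a Hilbert space. Its trajectories are known to converge weakly when $\alpha>3$, $\mu$ is nonincreasing and $\int^\infty t\mu(t)\,dt<\infty$. We prove weak convergence and the rate $\mathcal O(t^{-2})$ for every $\alpha\ge3$, assuming only that $t^2\mu(t)$ has bounded variation. This covers the critical schedule $\mu(t)=c/t^2$, for which, when $\alpha>3$, the dual maximizer also converges, to the dual solution of least penalty. Among regular schedules we determine exactly when each of the following is guaranteed: primal convergence, dual convergence, the rate $\mathcal O(t^{-2})$ and the rate $o(t^{-2})$. In particular, both variables converge on all instances if and only if $\alpha>3$ and $t^2\mu(t)$ has a positive finite limit. The usual penalties allow much slower schedules. For Lipschitz penalties on polytopes, the exact condition for primal convergence is $\int^\infty t\mu(t)^2\,dt<\infty$. For log-sum-exp smoothing with $\mu(t)=t^{-r}$ it is $r>1$, where $r>2$ was required before.
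\end{abstract}

\section{Introduction}

Worst-case objectives in robust and multiobjective optimization are suprema of smooth functions. Solving such a problem has two parts: finding an optimal decision, and finding the weights, or the worst-case distribution, that certify it. In this paper we ask how fast a smoothing parameter must vanish for an accelerated dynamic to deliver each of them. The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\HH}\ \varphi(x):=\max_{\lambda\in Q}L(x,\lambda),\qquad L(x,\lambda):=\sum_{i=1}^m\lambda_ig_i(x),
\end{equation}
where $\HH$ is a real Hilbert space, the $g_i$ are smooth and convex, and $Q\subset\R^m_+$ is compact and convex. A strongly convex penalty $\D$ defines Nesterov's smoothing \cite{Nes}
\begin{equation}\label{eq:smooth}
\varphi_\mu(x):=\max_{\lambda\in Q}\{L(x,\lambda)-\mu\D(\lambda)\},
\end{equation}
whose unique maximizer is denoted by $\lambda^\mu(x)$. We study the solutions of
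\begin{equation}\label{eq:ode}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla\varphi_{\mu(t)}(x(t))=0,\qquad t\ge t_0>0,
\end{equation}
together with the dual trajectory $\lambda(t):=\lambda^{\mu(t)}(x(t))$.

For a fixed smooth convex objective, \eqref{eq:ode} is the model of Nesterov's method due to Su, Boyd and Cand\`es \cite{SBC}. For $\alpha>3$, its trajectories converge weakly and the values decay like $o(t^{-2})$ \cite{ACPR,May}. Jang and Ryu \cite{JR} proved convergence at $\alpha=3$; see Bo\c t, Fadili and Nguyen \cite{BFN} for the discrete method in Hilbert spaces. Morteza \cite{Mor} showed that convergence can fail for every $0<\alpha<3$. Since \eqref{eq:prob} contains the smooth case, we restrict attention to $\alpha\ge3$.

The closest results are those of Adly, Maul\'en and Vilches \cite[Theorems 3.2 and 3.3]{AMV}, and the earlier ones of Qu and Bian \cite{QB} for abstract smoothing functions. Both assume that
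\begin{equation}\label{eq:old}
\mu\text{ is nonincreasing}\qquad\text{and}\qquad\int_{t_0}^\infty t\mu(t)\,dt<\infty.
\end{equation}
They obtain the rate $\mathcal O(t^{-2})$ for $\alpha\ge3$, and the rate $o(t^{-2})$ with weak convergence for $\alpha>3$. Bian and Wu \cite{BW} treat a discrete counterpart. Condition \eqref{eq:old} comes from regarding the smoothing error as an integrable perturbation. It excludes $\mu(t)=c/t^2$, and these theorems give no information on $\lambda(t)$.

Two other lines of work suggest that \eqref{eq:old} can be relaxed. Tran-Dinh \cite{TD} and Tran-Dinh, Fercoq and Cevher \cite{TFC} used the convexity of $\varphi_\mu$ in $\mu$ to obtain $\mathcal O(1/k)$ value estimates for algorithms with $\mu_k$ of order $1/k$, for bilinear couplings and suitable smooth penalties. Our value estimate at $\mu(t)=c/t^2$ is the continuous counterpart of theirs. For the exponential penalty in linear programming, Cominetti and San Mart\'in \cite{CSM} identified the limits of the exact primal and dual paths. Baillon and Cominetti \cite{BC} proved convergence of the associated steepest descent trajectory by comparison with curves of approximate minimizers. We borrow this idea, and also the device of \cite{JR} of subtracting the energies attached to two minimizers.

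Our contributions are the following.
\begin{itemize}[leftmargin=2em]
\item Theorem~\ref{t:main} replaces \eqref{eq:old} by bounded variation of $t^2\mu(t)$ and extends weak convergence to $\alpha=3$. For $\alpha>3$ it gives the exact limit of $t^2(\varphi_{\mu(t)}(x(t))-\min\varphi)$ and, at the critical schedule, convergence of $\lambda(t)$ without averaging.
\item Theorem~\ref{t:slow} treats regular schedules with $t^2\mu(t)\to\infty$. The dual trajectory always converges. So does the primal one if $Q$ is a polytope, $\D$ is $\theta$-H\"older and $\int^\infty t\mu^{2/(2-\theta)}\,dt<\infty$.
\item Theorems~\ref{t:class} and~\ref{t:fixed} give converses for every regular schedule, with counterexamples in dimension one or two.
\end{itemize}
For $\alpha>3$ and $\mu(t)=\mu_0t^{-r}$, the table shows which properties hold for all data. The starred entries were known \cite{AMV,QB}.
\begin{center}
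\begin{tabular}{lcccc}
\hline
 & $0<r\le1$ & $1<r<2$ & $r=2$ & $r>2$\\
\hline
$x(t)$ converges weakly, arbitrary penalty & no & no & yes & yes$^*$\\
$x(t)$ converges weakly, log-sum-exp & no & yes & yes & yes$^*$\\
$\varphi(x(t))-\min\varphi=\mathcal O(t^{-2})$ & no & no & yes & yes$^*$\\
$\lambda(t)$ converges & yes & yes & yes & no\\
\hline
\end{tabular}
\end{center}

Section~\ref{s:prelim} introduces the gap function on which the analysis rests. Section~\ref{s:dyn} contains the convergence theorems and their converses, and Section~\ref{s:appl} applies them to the standard penalties. The counterexamples and one technical proof are in the appendix.

\section{Preliminaries and the Penalty Framework}\label{s:prelim}

\subsection{Notation and known facts}

We write $\Delta_m$ for the probability simplex in $\R^m$ and $s_+:=\max\{s,0\}$. The \emph{entropic penalty} on $\Delta_m$ is $\D(\lambda)=\sum_i\lambda_i\log(m\lambda_i)$. It gives log-sum-exp smoothing, with $\lambda^\mu_i(x)$ proportional to $e^{g_i(x)/\mu}$. The assumptions on the data are those of \cite{AMV}, and are in force throughout.

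\begin{hypothesis}\label{h:data}
The set $Q\subset\R^m_+$ is nonempty, compact and convex. The penalty $\D\colon Q\to[0,\infty)$ is lower semicontinuous and $\sigma$-strongly convex, with $\CC:=\sup_Q\D<\infty$. Each $g_i\colon\HH\to\R$ is convex and Fr\'echet differentiable, with a gradient that is Lipschitz on bounded sets. The set $S:=\argmin\varphi$ is nonempty.
\end{hypothesis}

Set $\varphi_*:=\min\varphi$. An \emph{instance} consists of data $(\HH,g,Q,\D)$ satisfying \ref{h:data} and initial conditions for \eqref{eq:ode}. By \cite[Proposition 2.1]{AMV}, $\varphi_\mu$ is convex and
\begin{equation}\label{eq:facts}
0\le\varphi-\varphi_\mu\le\CC\mu,\qquad\nabla\varphi_\mu(x)=\nabla_xL(x,\lambda^\mu(x)),\qquad\partial_\mu\varphi_\mu(x)=-\D(\lambda^\mu(x)).
\end{equation}
We have $\varphi_\mu(x)=\mu\D^*(g(x)/\mu)$, where $\D$ is extended by $+\infty$ outside $Q$. The conjugate $\D^*$ is $C^1$ by strong convexity, so $\varphi_\mu(x)$ is $C^1$ in $(x,\mu)$. For $\alpha>0$ and any positive $C^1$ function $\mu$, each initial condition determines a unique global $C^2$ solution of \eqref{eq:ode} \cite[Theorem 3.1]{AMV}.

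We use two classical results. The minimax theorem \cite{Sion} states that $\inf_X\max_QF=\max_Q\inf_XF$ when $X\subset\HH$ is convex and the real function $F$ is convex and continuous in $x$, and concave and upper semicontinuous in $\lambda$. Hoffman's bound \cite{Hof} states that the distance to the solution set of a consistent finite system of linear equations and inequalities in $\R^m$ is at most a constant times the violation of the system.

\subsection{The selected dual solution and the centered gap}

The set of dual solutions is
\[
\Lambda:=\{\lambda\in Q:\ L(x,\lambda)\ge\varphi_*\text{ for all }x\in\HH\}.
\]
If $z\in S$, then $L(z,\cdot)\le\varphi_*$ on $Q$. By convexity in $x$, it follows that
\begin{equation}\label{eq:kkt}
\Lambda=\{\lambda\in Q:\ L(z,\lambda)=\varphi_*,\ \nabla_xL(z,\lambda)=0\}.
\end{equation}
The analysis of \cite{AMV} shifts $\varphi_\mu-\varphi_*$ by $\CC\mu$ to make it nonnegative. The next result identifies the smallest multiple of $\mu$ that does so.

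\begin{proposition}\label{p:gap}
The set $\Lambda$ is nonempty, and $\D$ has a unique minimizer $\bar\lambda$ on it. The function
\[
\Psi(x,\mu):=\varphi_\mu(x)-\varphi_*+\mu\D(\bar\lambda)
\]
has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item For all $x\in\HH$ and $\mu>0$,
\begin{equation}\label{eq:gap}
\frac{\sigma\mu}{2}\|\lambda^\mu(x)-\bar\lambda\|^2\le\Psi(x,\mu),\qquad
\varphi(x)-\varphi_*\le\Psi(x,\mu)+\big(\CC-\D(\bar\lambda)\big)\mu.
\end{equation}
\item For all $z\in S$ and $\varepsilon>0$ there are $w\in\HH$ and $\nu>0$ such that $\Psi(z+\mu w,\mu)\le\varepsilon\mu$ for $0<\mu\le\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $d(\lambda):=\inf_xL(x,\lambda)$ is concave, upper semicontinuous and at most $\varphi_*$ on $Q$. By the minimax theorem, for each $\nu>0$ there is $\lambda_\nu\in Q$ with
\[
\inf\varphi_\nu=d(\lambda_\nu)-\nu\D(\lambda_\nu).
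\]
By \eqref{eq:facts}, $d(\lambda_\nu)\ge\varphi_*-\CC\nu$, so every cluster point of $\lambda_\nu$ as $\nu\downarrow0$ lies in $\Lambda$. Thus $\Lambda$ is nonempty, compact and convex, and $\bar\lambda$ exists and is unique.

Strong concavity in \eqref{eq:smooth} gives $\varphi_\mu(x)\ge L(x,\bar\lambda)-\mu\D(\bar\lambda)+\frac{\sigma\mu}{2}\|\lambda^\mu(x)-\bar\lambda\|^2$. Since $L(x,\bar\lambda)\ge\varphi_*$, the first inequality in (i) follows. The second comes from \eqref{eq:facts}.

For (ii), note that $\inf_y\Psi(y,\nu)/\nu\le\D(\bar\lambda)-\D(\lambda_\nu)$. By lower semicontinuity of $\D$, the upper limit of the right side as $\nu\downarrow0$ is nonpositive. Choose $\nu$ and $y$ with $\Psi(y,\nu)\le\varepsilon\nu$, and set $w:=(y-z)/\nu$. For $\mu\le\nu$ and $\lambda\in Q$, convexity and $L(z,\lambda)\le\varphi_*$ give
\[
L(z+\mu w,\lambda)-\varphi_*\le\frac{\mu}{\nu}\big(L(y,\lambda)-\varphi_*\big).
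\]
Adding $\mu(\D(\bar\lambda)-\D(\lambda))$ and maximizing over $\lambda$ yields $\Psi(z+\mu w,\mu)\le\frac\mu\nu\Psi(y,\nu)\le\varepsilon\mu$.
\end{proof}

On polytopes, (ii) has a quantitative form, which is proved in Appendix~\ref{a:poly}.

\begin{proposition}\label{p:poly}
Let $Q$ be a polytope, let $\D$ be H\"older continuous on $Q$ with exponent $\theta\in(0,1]$, and let $z\in S$. There is $K>0$ such that, for every small $\nu>0$, some $y\in\HH$ satisfies
\[
\|y-z\|\le K\nu^{1/(2-\theta)},\qquad\Psi(y,\nu)\le K\nu^{2/(2-\theta)}.
\]
\end{proposition}

\section{Inertial Dynamics with Vanishing Damping}\label{s:dyn}

In this section $\alpha\ge3$, the schedule $\mu\colon[t_0,\infty)\to(0,\infty)$ is $C^1$, and $x$ solves \eqref{eq:ode}. We abbreviate
\[
b(t):=t^2\mu(t),\quad\psi(t):=\Psi(x(t),\mu(t)),\quad p(t):=\nabla\varphi_{\mu(t)}(x(t)),\quad q(t):=\D(\bar\lambda)-\D(\lambda(t)).
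\]
Thus $|q|\le\CC$ and $0\le\psi=L(x,\lambda)-\varphi_*+\mu q$.

\subsection{An energy identity}

For $z\in S$, we insert the centered gap into a classical energy of \cite{SBC,ACPR}:
\[
\E_z(t):=t^2\psi+\frac12\|2(x-z)+t\dot x\|^2+(\alpha-3)\|x-z\|^2\ \ge0.
\]
We also set
\[
u_z(t):=t\dot x+(\alpha-1)(x-z),\qquad G_z(t):=\varphi_*-L(x,\lambda)-\langle p,z-x\rangle.
\]
Convexity of $L(\cdot,\lambda)$ gives $G_z\ge\varphi_*-L(z,\lambda)\ge0$. Equation \eqref{eq:ode} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:u}
\dot u_z=-tp,\qquad\|u_z\|^2\le(\alpha-1)\E_z.
\end{equation}
The schedule enters the energy balance only through $\dot b$.

\begin{proposition}\label{p:energy}
For every $z\in S$,
\begin{equation}\label{eq:energy}
\dot\E_z=-(\alpha-3)t\|\dot x\|^2-2tG_z+\dot b\,q.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:facts}, $\dot\psi=\langle p,\dot x\rangle+\dot\mu q$. Hence
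\begin{equation}\label{eq:psi}
\frac{d}{dt}(t^2\psi)=2t\big(L(x,\lambda)-\varphi_*\big)+t^2\langle p,\dot x\rangle+\dot b\,q.
\end{equation}
The derivative of $2(x-z)+t\dot x$ is $(3-\alpha)\dot x-tp$. The last two terms of $\E_z$ therefore have total derivative $-(\alpha-3)t\|\dot x\|^2-2t\langle p,x-z\rangle-t^2\langle p,\dot x\rangle$. Adding this to \eqref{eq:psi} proves \eqref{eq:energy}.
\end{proof}

The following lemma is the argument of Jang and Ryu \cite{JR}, adapted to $\E_z$.

\begin{lemma}\label{l:point}
Suppose that $\mu(t)\to0$ and that $\E_z$ has a finite limit for every $z\in S$. Then $\psi(t)=\mathcal O(t^{-2})$, $\|\dot x(t)\|=\mathcal O(1/t)$, and $x(t)$ converges weakly to a point of $S$.
\end{lemma}

\begin{proof}
The bound on $\psi$ is immediate, and $u_z$ is bounded by \eqref{eq:u}. From
\begin{equation}\label{eq:avg}
x(t)-z=\Big(\frac{t_0}{t}\Big)^{\alpha-1}(x(t_0)-z)+t^{1-\alpha}\int_{t_0}^ts^{\alpha-2}u_z(s)\,ds
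\end{equation}
we see that $x$ is bounded, and hence so is $t\dot x$. By \eqref{eq:gap}, $\varphi(x(t))\to\varphi_*$. As $\varphi$ is weakly lower semicontinuous, all weak sequential cluster points of $x$ lie in $S$. Let $z,z'$ be two of them. Expanding the squares gives
\[
\E_{z'}-\E_z=2\langle u_z,z-z'\rangle+(\alpha-1)\|z-z'\|^2.
\]
Thus $\langle u_z,z-z'\rangle$ converges, and by \eqref{eq:avg} so does $\langle x-z,z-z'\rangle$. The latter has both $0$ and $-\|z-z'\|^2$ as cluster values, so $z=z'$.
\end{proof}

\subsection{Asymptotic convergence for fast and critical schedules}

\begin{hypothesis}\label{h:bv}
The function $b(t)=t^2\mu(t)$ satisfies $\int_{t_0}^\infty|\dot b(t)|\,dt<\infty$. We write $c:=\lim_{t\to\infty}b(t)\in[0,\infty)$.
\end{hypothesis}

\begin{remark}
Condition \eqref{eq:old} implies \ref{h:bv} with $c=0$. Indeed, $(\dot b)_+\le2t\mu$ is integrable and $b\ge0$, so $\dot b$ is integrable; and $c=0$ because $b/t$ is integrable. The schedules $c/t^2$ and $1/(t^2\log t)$ satisfy \ref{h:bv} but not \eqref{eq:old}. Monotonicity of $\mu$ is not required.
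\end{remark}

\begin{theorem}\label{t:main}
Assume \ref{h:data} and \ref{h:bv}.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\alpha\ge3$, then $\varphi(x(t))-\varphi_*$ and $\varphi_{\mu(t)}(x(t))-\varphi_*$ are $\mathcal O(t^{-2})$, $\|\dot x(t)\|=\mathcal O(1/t)$, and $x(t)$ converges weakly to a point of $S$.
\item If $\alpha>3$, then $\|\dot x(t)\|=o(1/t)$ and
\[
\lim_{t\to\infty}t^2\big(\varphi_{\mu(t)}(x(t))-\varphi_*\big)=-c\,\D(\bar\lambda),\qquad
\limsup_{t\to\infty}t^2\big(\varphi(x(t))-\varphi_*\big)\le c\big(\CC-\D(\bar\lambda)\big).
\]
In particular, both gaps are $o(t^{-2})$ when $c=0$.
\item If $\alpha>3$ and $c>0$, then $\lambda(t)\to\bar\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, $\dot\E_z\le\CC|\dot b|$. Since $\E_z\ge0$, it has a finite limit. Lemma~\ref{l:point}, \eqref{eq:gap} and $\mu=\mathcal O(t^{-2})$ give (i).

Let $\alpha>3$. By \eqref{eq:gap}, both (ii) and (iii) will follow from
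\[
W(t):=t^2\psi(t)+\tfrac12t^2\|\dot x(t)\|^2\longrightarrow0.
\]
We first prove this in the mean. Integrating \eqref{eq:energy} shows that $t\|\dot x\|^2$ is integrable, so
\[
\eta(T):=\int_{T/4}^\infty t\|\dot x\|^2\,dt\longrightarrow0.
\]
Let $T_1$ and $T_2$ minimize $t\|\dot x(t)\|$ on $[T/4,T/2]$ and on $[T,2T]$, respectively. Then
\begin{equation}\label{eq:ends}
T_j^2\|\dot x(T_j)\|^2\le\frac{\eta(T)}{\log2}\quad(j=1,2),\qquad\|x(T_2)-x(T_1)\|^2\le\eta(T)\log8.
\end{equation}
Fix $z\in S$ and $\varepsilon>0$, and take $w$ from Proposition~\ref{p:gap}(ii). For large $t$, convexity of $\Psi(\cdot,\mu)$ gives $\psi\le\varepsilon\mu+\langle p,x-z-\mu w\rangle$. Multiplying by $t$ and using \eqref{eq:u}, we get
\[
t\psi\le\varepsilon\frac bt+t\|\dot x\|^2-\frac{d}{dt}\Big[t\langle\dot x,x-z\rangle+\frac{\alpha-1}{2}\|x-z\|^2\Big]+\mu\langle\dot u_z,w\rangle.
\]
Integrate over $[T_1,T_2]$ and let $T\to\infty$. The second term contributes at most $\eta(T)$. The third contributes $o(1)$, by \eqref{eq:ends} and the boundedness of $x$. The fourth contributes $o(1)$ after an integration by parts, because $u_z$ is bounded, $\mu\to0$, and $\dot\mu=\dot b/t^2-2b/t^3$ is integrable. Since $\psi\ge0$, we obtain $\limsup_T\int_{T/2}^Tt\psi\,dt\le\varepsilon c\log8$. As $\varepsilon$ is arbitrary,
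\begin{equation}\label{eq:mean}
\int_{T/2}^TW(t)\,\frac{dt}{t}\longrightarrow0.
\end{equation}

Next, \eqref{eq:psi}, \eqref{eq:ode}, the inequality $L(x,\lambda)\le\varphi(x)$ and (i) give, for some constant $K$,
\[
\dot W=2t\big(L(x,\lambda)-\varphi_*\big)-(\alpha-1)t\|\dot x\|^2+\dot b\,q\le\frac Kt+\CC|\dot b|.
\]
For $0<\delta<\log2$ and $t\in[e^{-\delta}T,T]$, it follows that $W(T)\le W(t)+K\delta+\CC\int_{T/2}^\infty|\dot b|$. Averaging with respect to $dt/t$ and using \eqref{eq:mean} gives $\limsup_TW(T)\le K\delta$. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\subsection{Asymptotic convergence for slow schedules}

When $b$ is unbounded, we need to exclude oscillations of the schedule.

\begin{hypothesis}\label{h:reg}
The schedule is \emph{regular}: $\mu$ is $C^2$ and tends to $0$, and on some half-line $\mu$ is convex and $b$ is monotone. We write $c:=\lim_{t\to\infty}b(t)\in[0,\infty]$.
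\end{hypothesis}

All schedules $\mu_0t^{-r}(\log t)^a$ with $r>0$ and $a\in\R$ are regular (take $t_0>1$ if $a\neq0$). A regular schedule is eventually nonincreasing, and it satisfies \ref{h:bv} if $c<\infty$. For $c=\infty$, we use the dissipation $G_z$ to control the term $\dot b\,q$ in \eqref{eq:energy}.

\begin{lemma}\label{l:compare}
Assume \ref{h:reg} with $c=\infty$. For all large $T$, all $z\in S$, $y\in\HH$ and $t\ge T$,
\[
\E_z(t)\le\E_z(T)+\frac{\Psi(y,\mu(T))}{\mu(T)}\,b(t)+10\,\|y-z\|\max_{[T,t]}\|u_z\|.
\]
\end{lemma}

\begin{proof}
Take $T$ such that $\dot\mu\le0$, $\ddot\mu\ge0$ and $\dot b\ge0$ on $[T,\infty)$. Set $\nu:=\mu(T)$, $w:=(y-z)/\nu$ and $\beta:=\dot b/t=2\mu+t\dot\mu$. Then $0\le\beta\le2\nu$ on $[T,\infty)$. Testing the maximum that defines $\varphi_\nu(y)$ with $\lambda=\lambda(t)$, and using convexity of $L(\cdot,\lambda)$, we find
\[
\Psi(y,\nu)\ge L(x,\lambda)+\langle p,y-x\rangle-\varphi_*+\nu q=-G_z+\nu\langle p,w\rangle+\nu q.
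\]
Insert the resulting upper bound for $q$ into \eqref{eq:energy}. Since $\dot b/\nu\le2t$ and $G_z\ge0$,
\[
\dot\E_z\le\frac{\Psi(y,\nu)}{\nu}\,\dot b-\dot b\,\langle p,w\rangle=\frac{\Psi(y,\nu)}{\nu}\,\dot b+\beta\langle\dot u_z,w\rangle.
\]
Because $-T\dot\mu(T)\le2\nu$, we also have
\[
\int_T^t|\dot\beta|\,ds\le\int_T^t(-3\dot\mu+s\ddot\mu)\,ds\le4\nu-T\dot\mu(T)\le6\nu.
\]
An integration by parts now bounds $\int_T^t\beta\langle\dot u_z,w\rangle\,ds$ by $(2\nu+2\nu+6\nu)\|w\|\max_{[T,t]}\|u_z\|$, and the claim follows.
\end{proof}

\begin{theorem}\label{t:slow}
Assume \ref{h:data} and \ref{h:reg} with $c=\infty$, and let $\alpha\ge3$.
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $\psi(t)=o(\mu(t))$. Consequently, $\lambda(t)\to\bar\lambda$ and $\varphi(x(t))-\varphi_*=\mathcal O(\mu(t))$.
\item Suppose that $Q$ is a polytope, that $\D$ is H\"older continuous with exponent $\theta\in(0,1]$, and that
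\begin{equation}\label{eq:holder}
\int_{t_0}^\infty t\,\mu(t)^{2/(2-\theta)}\,dt<\infty.
\end{equation}
Then $x(t)$ converges weakly to a point of $S$, and
\[
\psi(t)=\mathcal O(t^{-2}),\qquad\|\dot x(t)\|=\mathcal O(1/t),\qquad\|\lambda(t)-\bar\lambda\|=\mathcal O\Big(\frac1{t\sqrt{\mu(t)}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $z\in S$.

(i) For large $t$, \eqref{eq:energy} gives $\dot\E_z\le\CC\dot b$. Hence $\E_z=\mathcal O(b)$, and $\max_{[t_0,t]}\|u_z\|=\mathcal O(\sqrt{b(t)})$ by \eqref{eq:u}. Given $\varepsilon>0$, Proposition~\ref{p:gap}(ii) provides a large $T$ and a point $y$ with $\Psi(y,\mu(T))\le\varepsilon\mu(T)$. Lemma~\ref{l:compare} then gives $\E_z\le\varepsilon b+\mathcal O(\sqrt b)$. Thus $\psi/\mu\le\E_z/b\to0$, and the other assertions follow from \eqref{eq:gap}.

(ii) Set $h:=\mu^{1/(2-\theta)}$ and $F:=1+\E_z$. Apply Lemma~\ref{l:compare} for $t\in[T,2T]$, with the point $y$ given by Proposition~\ref{p:poly} for $\nu=\mu(T)$. We have
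\[
b(t)/\mu(T)\le4T^2,\qquad\|u_z\|\le\sqrt{\alpha-1}\,F,\qquad2h(T)\le T^2h(T)^2+T^{-2}.
\]
Therefore, for all large $T$ and a constant $K'$ independent of $T$,
\[
\max_{[T,2T]}F\le F(T)+\varepsilon(T)\max_{[T,2T]}F,\qquad\varepsilon(T):=K'\big(T^2h(T)^2+T^{-2}\big).
\]
As $h$ is eventually nonincreasing, $T^2h(T)^2\le\frac83\int_{T/2}^Tth^2\,dt$. By \eqref{eq:holder}, $\eta(T):=\sum_{j\ge0}\varepsilon(2^jT)$ tends to $0$. Iterating over the intervals $[2^jT,2^{j+1}T]$ gives, for large $T$,
\[
\sup_{t\ge T}F(t)\le F(T)\prod_{j\ge0}\big(1-\varepsilon(2^jT)\big)^{-1}\le\frac{F(T)}{1-\eta(T)}.
\]
So $F$ is bounded and $\limsup F\le\liminf F$. Thus $\E_z$ has a finite limit for every $z\in S$, and we conclude by Lemma~\ref{l:point} and \eqref{eq:gap}.
\end{proof}

\subsection{Sharpness of the conditions}

For regular schedules, the guarantees above cannot be extended.

\begin{theorem}\label{t:class}
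Fix $\alpha\ge3$ and a schedule satisfying \ref{h:reg}, with $c=\lim t^2\mu(t)\in[0,\infty]$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $x(t)$ converges weakly for every instance if and only if $c<\infty$.
\item $\varphi(x(t))-\varphi_*=\mathcal O(t^{-2})$ for every instance if and only if $c<\infty$.
\item $\varphi(x(t))-\varphi_*=o(t^{-2})$ for every instance if and only if $c=0$ and $\alpha>3$.
\item $\lambda(t)$ converges for every instance if and only if either $c=\infty$, or $c>0$ and $\alpha>3$.
\end{enumerate}
In particular, both trajectories converge for every instance if and only if $\alpha>3$ and $0<c<\infty$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorems~\ref{t:main} and~\ref{t:slow}(i). Necessity follows from the examples in Appendix~\ref{a:ex}, all with $\HH=\R$. Example~\ref{e:primal} gives (i), and Example~\ref{e:values} gives (ii). Examples~\ref{e:values} and~\ref{e:three} give (iii). Examples~\ref{e:three} and~\ref{e:dual} give (iv).
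\end{proof}

The penalty in Example~\ref{e:primal} depends on the schedule. The next result shows that, on $\Delta_2$, no choice of penalty improves on the case $\theta=1$ of \eqref{eq:holder}.

\begin{theorem}\label{t:fixed}
Let $\alpha\ge3$, let $\mu$ satisfy \ref{h:reg} and $\int_{t_0}^\infty t\mu^2\,dt=\infty$, and let $\D$ be any penalty on $Q=\Delta_2$ as in \ref{h:data}. There are convex functions $g_1,g_2\colon\R^2\to\R$ with globally Lipschitz gradients such that $S=[-1,1]\times\{0\}$ and no solution of \eqref{eq:ode} converges.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:fixed}.
\end{proof}

\section{Applications}\label{s:appl}

We now specialize the results to the two settings considered in \cite{AMV}.

\subsection{Multiobjective Optimization}

The Chebyshev scalarization $\varphi=\max_ig_i$ corresponds to $Q=\Delta_m$.

\begin{corollary}\label{c:max}
Let $\alpha\ge3$ and $Q=\Delta_m$. Consider the property that $x(t)$ converges weakly for all $m$, all $g$ as in \ref{h:data}, and all initial conditions.
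\begin{enumerate}[label={\rm(\roman*)}]
\item For the quadratic penalty $\frac12\sum_i(\lambda_i-1/m)^2$ and a regular schedule, it holds if and only if $\int_{t_0}^\infty t\mu^2\,dt<\infty$.
\item For the entropic penalty and $\mu(t)=\mu_0t^{-r}$ with $\mu_0,r>0$, it holds if and only if $r>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{t:fixed}. Sufficiency for $c<\infty$ is Theorem~\ref{t:main}. For $c=\infty$, apply Theorem~\ref{t:slow}(ii). The quadratic penalty is Lipschitz, so we take $\theta=1$. The entropic penalty is $\theta$-H\"older for every $\theta<1$, and \eqref{eq:holder} holds as soon as $\theta>2-r$.
\end{proof}

The same proof shows that $\int^\infty t\mu^2\,dt<\infty$ is the exact condition, among regular schedules, for the class of all Lipschitz penalties on polytopes. When $x(t)\rightharpoonup x_\infty\in S$ and $\lambda(t)\to\bar\lambda$, formula \eqref{eq:kkt} gives $\sum_i\bar\lambda_i\nabla g_i(x_\infty)=0$. The dynamics thus also produces weights that certify the weak Pareto optimality of $x_\infty$.

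\subsection{Distributionally Robust Optimization}

Let $Q\subset\Delta_m$ be a closed convex ambiguity set, let $g_i$ be the cost in scenario $i$, and let $\D(\lambda)=\sum_i\lambda_i\log(\lambda_i/\pi_i)$ for a prior $\pi\in\Delta_m$ with positive entries. Then $\Lambda$ is the set of least favorable distributions, and $\bar\lambda$ is the one closest to $\pi$ in Kullback--Leibler divergence.

With $\alpha>3$ and $\mu(t)=c/t^2$, Theorem~\ref{t:main} gives weak convergence of the decision, the rate $\mathcal O(t^{-2})$ for the robust cost, and $\lambda(t)\to\bar\lambda$. If $Q$ is defined by finitely many linear moment constraints, it is a polytope. For $\alpha\ge3$ and $\mu(t)=\mu_0t^{-r}$ with $1<r<2$, Theorem~\ref{t:slow} then gives weak convergence together with
\[
\varphi(x(t))-\varphi_*=\mathcal O(t^{-r}),\qquad\|\lambda(t)-\bar\lambda\|=\mathcal O(t^{r/2-1}).
\]
Neither statement needs uniqueness of the primal or dual solution, or strict complementarity.

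\section{Concluding Remarks}

For dual-penalty smoothing, the behavior of \eqref{eq:ode} is governed by $t^2\mu(t)$. Among regular schedules, an upper bound on this quantity is exactly what guarantees primal convergence for all penalties. For $\alpha>3$, a positive lower bound is exactly what guarantees dual convergence. The schedules $\mu(t)\sim c/t^2$ with $0<c<\infty$, which \eqref{eq:old} excludes, are the only regular ones that guarantee both.

Some questions remain. Our converses concern regular schedules, and we do not claim that \ref{h:bv} is necessary for oscillating ones. We have shown that \eqref{eq:holder} is sharp only for $\theta=1$. Discrete versions of the dual convergence results are not addressed here.

\appendix
\section{Appendix}

\subsection{Examples}\label{a:ex}

Here $\HH=\R$, $\alpha\ge3$ and $\mu$ is regular. Equation \eqref{eq:ode} reads $\frac{d}{dt}(t^\alpha\dot x)=-t^\alpha p$. In particular, $x$ is unbounded whenever $p(t)$ has a nonzero limit.

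\begin{example}[The value gap need not be $o(\mu)$]\label{e:values}
Take $g(x)=(2x,-x)$ and the entropic penalty on $\Delta_2$. Then $\varphi_*=0$, $\varphi(x)\ge|x|$ and $\lambda_1/\lambda_2=e^{3x/\mu}$. If $\varphi(x(t))=o(\mu(t))$, then $x\to0$ and $p=2\lambda_1-\lambda_2\to\frac12$, which is impossible. Hence the rate $o(t^{-2})$ fails if $c>0$, and the rate $\mathcal O(t^{-2})$ fails if $c=\infty$.
\end{example}

\begin{example}[The case $\alpha=3$, $c<\infty$]\label{e:three}
Take $g(x)=(x,-x)$ and the entropic penalty on $\Delta_2$. Then $\varphi=|\cdot|$, which is also extremal for the unsmoothed inclusion \cite{AAD}. We have $\D(\bar\lambda)=0$, $p=\lambda_1-\lambda_2$ and $L(x,\lambda)=px$, so $G_0\equiv0$. Choose the initial velocity so that $\E_0(t_0)>\CC\int_{t_0}^\infty|\dot b|$. By \eqref{eq:energy}, $\E_0$ has a positive limit. By Theorem~\ref{t:main}, $|x|=\mathcal O(t^{-2})$.

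If $t^2\psi\to0$, then $|t\dot x|$ would have a positive limit, and $x$ would be unbounded. So $t^2\psi\not\to0$. Since $0\le\psi\le|p|\,|x|$ and $|p|\le1$, it follows that $\varphi(x(t))$ is not $o(t^{-2})$ and that $p\not\to0$. As $p$ cannot have a nonzero limit either, $\lambda(t)$ does not converge.
\end{example}

\begin{example}[Primal divergence when $c=\infty$]\label{e:primal}
Take $Q=[0,1]^2$ and $g(x)=(x-1,-x-1)$, so that $\varphi(x)=(|x|-1)_+$ and $p=\lambda_1-\lambda_2$. Fix any initial conditions. Let $\mathcal X$ be the set of continuous, nonnegative, $1$-strongly convex functions on $Q$. It is complete for the uniform distance. Write $x_\D$ for the trajectory with penalty $\D$. We show that the sets
\[
U_n^\pm:=\{\D\in\mathcal X:\ \pm x_\D(t)>1-1/n\text{ for some }t>n\},\qquad n\ge1,
\]
are open and dense. By Baire's theorem some $\D$ lies in all of them, and then $\limsup x_\D\ge1$ and $\liminf x_\D\le-1$.

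\emph{Openness.} Adding the strong concavity inequalities at the two maximizers gives
\[
\|\lambda^\mu_\D(x)-\lambda^\mu_{\D'}(x)\|^2\le2\|\D-\D'\|_\infty.
\]
Also, $\lambda^\mu_\D=\nabla\D^*(g(\cdot)/\mu)$ is $(\sqrt2/\mu)$-Lipschitz. By Gronwall's lemma, $\D\mapsto x_\D(t)$ is continuous for each $t$.

\emph{Density.} By symmetry, it suffices to treat $U_n^+$. Lipschitz functions are dense in $\mathcal X$: approximate the continuous convex function $\D-\frac12\|\cdot\|^2$ uniformly by its infimal convolutions with $j\|\cdot\|$, and add back $\frac12\|\cdot\|^2$ and a small constant. So let $\D\in\mathcal X$ be $K$-Lipschitz.

Choose $t_1>\max\{n,t_0\}$ such that $\mu$ is nonincreasing on $[t_1,\infty)$ and $K\mu(t_1)<1/n$. Since $|p|\le1$, there is $A$, independent of the penalty, with $|x(t_1)|+t_1|\dot x(t_1)|\le A$. Set $R:=2(\alpha+1)(A+2)$ and, for large $T$,
\[
\delta:=\frac R{T^2},\qquad M:=K+\frac3{\mu(T)},\qquad\D_T(\lambda):=\D(\lambda)+M(\delta-\lambda_2)_+.
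\]
Then $\D_T\in\mathcal X$, and $\|\D_T-\D\|_\infty=KR/T^2+3R/b(T)\to0$.

Suppose that $x:=x_{\D_T}$ satisfies $x\le1-1/n$ on $[t_1,T]$. On this interval $g_1(x)<-K\mu$ and $g_2(x)+\mu(M-K)\ge1$. The function $L(x,\cdot)-\mu\D_T$ is therefore strictly decreasing in $\lambda_1$, and strictly increasing in $\lambda_2$ on $[0,\delta]$. Hence $\lambda_1=0$, $\lambda_2\ge\delta$ and $\frac d{dt}(t^\alpha\dot x)\ge\delta t^\alpha$. Two integrations give
\[
x(T)\ge-A+\frac{\delta T^2}{2(\alpha+1)}-\delta t_1^2=2-\delta t_1^2,
\]
a contradiction for large $T$. Thus $\D_T\in U_n^+$ for large $T$.
\end{example}

\begin{example}[Dual divergence when $c=0$]\label{e:dual}
We use the entropic penalty on $\Delta_2$. Choose $T_1\ge2t_0$ and $T_{k+1}>2T_k$ such that $b\le8^{-k}$ on $[T_k,\infty)$. Set
\[
\kappa:=\frac{2^{-\alpha-1}}{\alpha+1},\quad\delta_k:=\frac{2^{-k}}{T_k^2},\quad\eta_k:=\kappa2^{-k},\quad\rho_1(s):=s,\quad\rho_2(s):=3s^2-2s^3.
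\]
We will choose points $y_k$ with $y_{k+1}<y_k-\eta_k$. On $J_k:=[y_k-\eta_k,y_k]$, with $s:=(x-y_k+\eta_k)/\eta_k$, define
\[
\gamma_i(x):=\delta_{k+1}+(\delta_k-\delta_{k+1})\rho_i(s),\qquad h(x):=\tfrac12(\delta_k-\delta_{k+1})\eta_ks^2(1-s)^2.
\]
Put $\gamma_i:=\delta_1$ to the right of $J_1$, $\gamma_i:=\delta_{k+1}$ between $J_{k+1}$ and $J_k$, and $h:=0$ outside the intervals $J_k$. Then $h'=\gamma_1-\gamma_2$. Each $\gamma_i$ is nondecreasing and Lipschitz, with constant at most $3/(2\kappa T_1^2)$. Consider
\begin{equation}\label{eq:aux}
\ddot x+\frac\alpha t\dot x=-P,\qquad P:=\frac{e^{h(x)/\mu}\gamma_1(x)+\gamma_2(x)}{e^{h(x)/\mu}+1},\qquad x(t_0)=\dot x(t_0)=0.
\end{equation}

The points $y_k$ are chosen inductively. Given $y_1,\dots,y_{k-1}$, solve \eqref{eq:aux} with $\gamma_i=\delta_k$ and $h=0$ to the left of $J_{k-1}$ (everywhere, if $k=1$), and set $y_k:=x(T_k)$. The solution is strictly decreasing. Later steps change the data only to the left of $y_k$, so they do not alter it on $[t_0,T_k]$. At all later steps, $P\ge\delta_k$ on $[t_0,T_k]$ and $P>0$ afterwards. Hence, for $t\in[T_k,2T_k]$,
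\[
-\dot x(t)\ge(2T_k)^{-\alpha}\delta_k\frac{T_k^{\alpha+1}-t_0^{\alpha+1}}{\alpha+1}\ge\kappa\delta_kT_k=\frac{\eta_k}{T_k}.
\]
So $x$ crosses $J_k$ during $[T_k,2T_k]$, and $y_{k+1}<y_k-\eta_k$, as required.

The resulting global solution satisfies $P\le\delta_1$ throughout and $P\le\delta_{k+1}$ for $t\ge2T_k$. Hence $\int_{t_0}^\infty tP\,dt\le\sum_k2\delta_kT_k^2=2$. The function $t\dot x+(\alpha-1)x$ has derivative $-tP$, so it is bounded. By the formula \eqref{eq:avg}, $x$ is bounded and decreases to a finite limit $y_\infty$.

Put $\gamma_i:=0$ on $(-\infty,y_\infty]$ and $g_i(x):=\int_{-\infty}^x\gamma_i$. Then \ref{h:data} holds, $g_1-g_2=h$, and \eqref{eq:aux} is \eqref{eq:ode}. At the times $T_k$ we have $\lambda=(\frac12,\frac12)$. When $x$ passes the midpoint of $J_k$,
\[
\frac{h(x)}{\mu}\ge\frac{\delta_k\eta_k/64}{8^{-k}/T_k^2}=\frac{\kappa2^k}{64}\longrightarrow\infty,
\]
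so $\lambda\to(1,0)$ along these times. Thus $\lambda(t)$ does not converge.
\end{example}

\subsection{Proof of Proposition \ref{p:poly}}\label{a:poly}

Set $A\lambda:=\sum_i\lambda_i\nabla g_i(z)$ and $\varrho(\lambda):=\varphi_*-L(z,\lambda)+\|A\lambda\|$. By \eqref{eq:kkt} and Hoffman's bound, $\operatorname{dist}(\lambda,\Lambda)$ is at most a constant times $\varrho(\lambda)$ on $Q$. Comparing $\lambda$ with its projection onto $\Lambda$, we find $K_1>0$ such that
\[
\D(\bar\lambda)-\D(\lambda)\le K_1\varrho(\lambda)^\theta\le K_1h^\theta+K_1h^{\theta-1}\varrho(\lambda)\qquad(\lambda\in Q,\ h>0).
\]
Take $h:=\nu^{1/(2-\theta)}$ and $M:=K_1h^{\theta-1}$, so that $\nu M=K_1h$ and $\nu h^\theta=h^2$. The last inequality says that
\[
\max_{\lambda\in Q}\ \min_{\|w\|\le M}\Big\{\D(\bar\lambda)-\D(\lambda)+\langle A\lambda,w\rangle-M\big(\varphi_*-L(z,\lambda)\big)\Big\}\le K_1h^\theta.
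\]
By the minimax theorem, there is one $w$ with $\|w\|\le M$ for which the expression in braces is at most $2K_1h^\theta$ for all $\lambda\in Q$.

Let $\nu$ be so small that $\nu M\le1$, and set $y:=z+\nu w$. Then $\|y-z\|\le K_1h\le1$. Since the $\nabla g_i$ are Lipschitz on the unit ball about $z$, there is $K_2$, independent of $\nu$ and $\lambda$, such that $L(y,\lambda)\le L(z,\lambda)+\nu\langle A\lambda,w\rangle+K_2h^2$. Moreover, $L(z,\lambda)-\varphi_*\le-\nu M(\varphi_*-L(z,\lambda))$. Therefore
\[
L(y,\lambda)-\varphi_*+\nu\big(\D(\bar\lambda)-\D(\lambda)\big)\le2K_1\nu h^\theta+K_2h^2=(2K_1+K_2)h^2.
\]
Maximizing over $\lambda\in Q$ gives the bound on $\Psi(y,\nu)$. \qed

\subsection{Proof of Theorem \ref{t:fixed}}\label{a:fixed}

We construct an instance in which dual convergence keeps the trajectory at a distance of order $\mu$ from the line containing $S$. At that distance we place a force of order $\mu^2$, parallel to $S$, whose sign alternates.

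\emph{Step 1: parameters.} The function $d(s):=\D(s,1-s)$ is strictly convex. So there is $\vartheta\in(0,1)$ at which $d$ is differentiable and $\xi:=d'(\vartheta)\ne0$. Since $\mu\to0$ and $\int^\infty t\mu^2\,dt=\infty$, we can choose successively $\tau_k<\tau_k'$, tending to infinity, such that $\mu$ is nonincreasing on $[\tau_1/e,\infty)$, $\int_{\tau_k}^{\tau_k'}t\mu^2\,dt\ge1$, and the intervals
\[
I_k:=\big[\log|\xi\mu(e\tau_k')|-1,\ \log|\xi\mu(\tau_k/e)|+1\big]
\]
are at mutual distance at least $1$. Let $\omega\in C^2(\R)$ be bounded together with its first two derivatives, and equal to $3(-1)^k$ on $I_k$. Set
\[
a(s):=\frac{s^2}{1+s^2},\qquad\tilde a(s):=a(s)\,\omega(\log|s|),\qquad\tilde a(0):=0.
\]
Both functions are bounded and $C^1$, and have bounded second derivatives on $\R\setminus\{0\}$. Moreover, $|a'|,|\tilde a'|\le K_0\sqrt a$ for some $K_0$.

\emph{Step 2: the data.} Let $\chi\in C_c^\infty(\R)$ equal $1$ on $[-2,2]$, and define
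\[
f(x_1,x_2):=\chi(x_1)\big(x_1^2a(x_2)+x_1\tilde a(x_2)\big)+K\big(x_2^2+(|x_1|-1)_+^2\big).
\]
The function $f$ is $C^1$, and it is $C^2$ off the lines $x_2=0$ and $|x_1|=1$. Off these lines, the Hessian of the first summand has norm at most some $K_1$, independent of $K$. For $|x_1|>1$, we have $\nabla^2f\succeq(2K-K_1)I$. For $|x_1|<1$,
\[
\partial_{11}f=2a(x_2),\qquad|\partial_{12}f|\le3K_0\sqrt{a(x_2)},\qquad\partial_{22}f\ge2K-K_1.
\]
Fix $K$ with $4K\ge2K_1+9K_0^2$. Then $\nabla^2f$ is bounded and positive semidefinite off three lines, so $f$ is convex with a Lipschitz gradient. Since $f(0)=0$ and $\nabla f(0)=0$, we have $f\ge0$. Put
\[
g_1:=f+(1-\vartheta)x_2,\qquad g_2:=f-\vartheta x_2.
\]
Then $L(x,\lambda)=f(x)+(\lambda_1-\vartheta)x_2$ and $S=[-1,1]\times\{0\}$. By \eqref{eq:kkt}, $\Lambda=\{(\vartheta,1-\vartheta)\}$.

\emph{Step 3: nonconvergence.} Let $x$ be any solution. Since $\int^\infty t\mu^2\,dt=\infty$, we have $c=\infty$. Theorem~\ref{t:slow}(i) gives $\lambda_1(t)\to\vartheta$ and $\varphi(x(t))\to0$. For large $t$, optimality in \eqref{eq:smooth} reads $x_2/\mu\in\partial d(\lambda_1)$. As $d$ is differentiable at $\vartheta$,
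\[
x_2(t)/\mu(t)\longrightarrow\xi.
\]
Hence, for large $k$ and $t\in[\tau_k/e,e\tau_k']$, we have $\log|x_2(t)|\in I_k$ and $a(x_2(t))\ge\xi^2\mu(t)^2/2$.

Suppose that $x_1(t)\to\ell$. Then $\ell\in[-1,1]$. If $\ell>-1$, then eventually $-1<x_1<2$. For large even $k$, we get
\[
\partial_1f(x(t))\ge a(x_2)(2x_1+3)\ge\xi^2\mu^2/2\qquad\text{on }[\tau_k/e,e\tau_k'].
\]
If $\ell=-1$, then eventually $-2<x_1<1$. In the same way, $\partial_1f(x(t))\le-\xi^2\mu^2/2$ on that interval for large odd $k$.

The function $X(s):=x_1(e^s)-\ell$ satisfies $X''+(\alpha-1)X'=-e^{2s}\partial_1f(x(e^s))$. Let $\zeta_k\colon\R\to[0,1]$ be smooth, equal to $1$ on $[\log\tau_k,\log\tau_k']$, and supported within distance $1$ of that interval, with $\zeta_k'$ and $\zeta_k''$ bounded uniformly in $k$. Multiply the equation by $\zeta_k$ and integrate by parts. For large $k$ of the appropriate parity,
\[
\Big|\int X\big(\zeta_k''-(\alpha-1)\zeta_k'\big)\,ds\Big|\ge\frac{\xi^2}{2}\int_{\tau_k}^{\tau_k'}t\mu^2\,dt\ge\frac{\xi^2}{2}.
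\]
The integrand on the left is supported in two intervals of length $1$, and $X(s)\to0$. The left side therefore tends to $0$, which is a contradiction. \qed

\end{document}
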